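# Loaded strings determine the optimal lenses for airplane boarding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the many-passenger limit, the boarding time of an airplane is a maximal proper time, and the aisle-clearing time acts as an index of refraction. We ask where passengers with prescribed clearing times should be placed when the total passenger density is uniform. For thin passengers, we find the optimal boarding time for any number of passenger groups. For passengers who take up aisle space, we decide, for any number of groups and any congestion, whether the delay caused by the slow passengers can be made arbitrarily small. Both answers come from a string loaded with beads. Solutions of the string equation define lenses in which uniform zones alternate with finely layered ones. For two groups, the largest fraction of slow passengers that can be hidden is obtained in closed form at every congestion.

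---

***Introduction.—*** A lens distributes slow material so that many paths take the same time. Bachmat, Erland, Frette and Kaupužs [1,2] carried this idea to Minkowski space and applied it to airplane boarding. For two groups of infinitely thin passengers, they built a lens in which the slow group causes no delay. They conjectured that it uses as few fast passengers as possible, and left lenses for a congested aisle to later work. Other studies compare particular policies, such as letting slow passengers enter first [3–5], or apply the geometry to hyperbolic media [6]. None of these works determines the best placement.

In this Letter we solve the placement problem of Ref. [1] for an arbitrary population of thin passengers. At every positive congestion, we also characterize the populations whose slow passengers can be hidden. All results concern the many-passenger limit with uniform total density. The key step is to use the direction of a blocking chain as the independent variable, which turns the nonlinear design problem into a quadratic problem for a string.

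Several ingredients are classical. Layering is the usual relaxation in optimal design [7]. Our lower bounds come from flows, as in Lorentzian flow–cut duality [8], and a Riemannian design problem of similar type appears in Ref. [9]. The change of variable is the hodograph method, by which Brezis and Stampacchia [10] reduced flow past a convex obstacle to a variational inequality. Strings with beads are treated in Ref. [11].

***Boarding process.—*** A passenger is a point $(q,r)\in[0,1]^2$, where $q$ is the queue position and $r$ the row. The congestion $k\ge0$ is the length of the queue divided by that of the aisle. Thin passengers have $k=0$, while $k=4$ is a realistic value [3]. If the passenger at $(q,r)$ has aisle-clearing time $\tau(q,r)$, the continuum model [1,3,12] assigns to $N$ passengers the boarding time $2\sqrt N\,\ell(\tau)$, where

$$\ell(\tau)=\sup_\gamma\int_\gamma\tau\,ds,\qquad ds^2=dq\,[dr+k(1-r)\,dq].\tag{1}$$

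The supremum is over causal curves: absolutely continuous curves in the square along which both factors of $ds^2$ are nonnegative. We take Eq. (1) as the definition of the model.

A *population* consists of $m\ge2$ groups with clearing times $0<\tau_1<\dots<\tau_m$ and fractions $f_j>0$. Put $F_j=f_1+\dots+f_j$ and $\Delta_j=\tau_{j+1}-\tau_j$. A *policy* is a Borel function $\tau$ equal to $\tau_j$ on a set of area $f_j$. Let $\ell^*$ be the infimum of $\ell(\tau)$ over all policies. The population can be *hidden* if $\ell^*=\ell(\tau_1)$, the time obtained when everybody belongs to the fastest group.

***Main results.—*** A *string* is a list of positions $0=w_0<w_1<\dots<w_{m-1}$. The bead at $w_j$ has mass $M_j=\Delta_j/w_j$, and $M$ is the diagonal matrix of masses. For a displacement $\eta\in\mathbb R^{m-1}$, with $\eta_0=0$, define slopes $b_j$ and a stiffness matrix $K$ by

$$b_j=\frac{\eta_j-\eta_{j-1}}{w_j-w_{j-1}},\qquad b_m=0,\qquad (K\eta)_j=\tau_jb_j-\tau_{j+1}b_{j+1}.\tag{2}$$

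The matrix $K$ is symmetric, and $\eta\cdot K\eta=\sum_j\tau_j(w_j-w_{j-1})b_j^2$. Hence the eigenvalues of $\Omega=(I+M^{-1}K)^{1/2}$ exceed $1$. Sums over beads run from $1$ to $m-1$.

**Theorem 1.** *For $k=0$ and every population,*

$$\ell^*=\tau_1+\sup_{w}\ \max_{x_j\le w_j}\Big\{\sum_jM_j\big(x_j-\tfrac12F_j\big)-\tfrac12\,x\cdot M\Omega x\Big\},\tag{3}$$

*where the supremum is over all strings.*

For $k>0$, put $J=\min\{1,\sqrt{e^k-1}\}$ and $\kappa=\max\{0,k-\ln2\}$. Define two loads on the real line,

$$g_+=J\delta_0+\mathbf 1_{[-\kappa,0]}\,d\theta,\qquad g_-=J\delta_0-\mathbf 1_{(-\infty,\ln J]}\,d\theta .$$

For $\eta\in H^1(\mathbb R;\mathbb R^{m-1})$, let

$$\mathcal E(\eta)=\frac12\int\big[\eta'\cdot M\eta'+\eta\cdot(M+K)\eta\big]\,d\theta ,$$

and set

$$P_\pm=\max_{\eta\ge0}\Big\{\sum_jM_j\int\eta_j\,dg_\pm-\mathcal E(\eta)\Big\}.\tag{4}$$

**Theorem 2.** *For $k>0$, a population can be hidden if and only if every string satisfies*

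$$\frac k2\sum_jM_jF_j\ \ge\ P_++P_- .\tag{5}$$

The theorems extend by approximation to any distribution of clearing times on a compact subinterval of $(0,\infty)$. Round the clearing times down to a grid of mesh $\delta$ that starts at the smallest one. A policy can be rounded, and a rounded policy can be refined again, so rounding lowers $\ell^*$ by at most $\delta\,\ell(1)$. Thus for $k=0$ the optimal time is the limit of Eq. (3). For any $k$, a distribution can be hidden exactly when all its roundings can.

To prove the theorems, we associate a lens with each string and show that it minimizes a weighted sum of boarding time and cost of fast passengers. Convex duality then gives the result for every population.

***Graded media.—*** For $k>0$ we use the coordinates

$$Q=e^{kq}-1,\qquad R=1-(1-r)e^{-kq}.$$

Then $dQ\,dR=k\,ds^2$, and the Jacobian is the constant $k$. The square becomes

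$$D=\{0\le Q\le e^k-1,\ \ Q/(1+Q)\le R\le1\}.$$

Its lower boundary is the concave *front row* $W(\phi)=(e^\phi-1,\,1-e^{-\phi})$. For $k=0$, put $(Q,R)=(q,r)$, $D=[0,1]^2$, $J=1$ and $\kappa=0$.

From now on, lengths and the inner product $\langle\cdot,\cdot\rangle$ refer to the metric $dQ\,dR$. For $k>0$ this only multiplies all times by $\sqrt k$. Areas are measured by $da=\frac12dQ\,dR$, so $|D|=\frac12$ for $k=0$ and $|D|=k/2$ for $k>0$.

Let $A=(0,0)$, and let $B$ be the opposite corner of $D$. The *axis* follows the front row from $A$ to $W(\kappa)$ and then runs straight to $B$. Its length is $\kappa+J$. With $\phi_*=\kappa+\ln J$, its straight part is

$$B-W(\kappa)=J\,(e^{\phi_*},e^{-\phi_*}).$$

A *graded design* of time $t$ consists of a measurable function $v:D\to[0,t]$ and a measurable field $\pi$ of probability vectors such that

$$\partial_\xi v\ \ge\ \bar\tau\,|\xi|,\qquad \bar\tau=\sum_{j=1}^m\pi_j\tau_j,\tag{6}$$

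for every constant causal vector $\xi$. The inequality is understood in the sense of distributions in the interior of $D$. The *composition* of the design is the average of $\pi$ over $D$. Graded designs form a convex set. A policy is a graded design of time $\ell(\tau)$, with $v(X)$ the supremum of the weights of causal curves ending at $X$.

Every graded design can be smoothed. A contraction by a factor $\lambda<1$ towards an interior point near the corner $(0,1)$ maps $D$ into its interior. Mollify $v$ and $\pi$, compose them with this contraction, and divide $v$ by $\lambda$. The result is a design that is smooth on all of $D$, with time and composition as close as we wish to the original ones.

**Lemma 1.** *If a graded design has time $t$ and composition $f$, then $\ell^*\le t$.*

*Proof.* Fix $\delta>0$. Smooth the design so that its time is at most $t+\delta$ and its composition $f'$ satisfies $(1-\delta)f'_j<f_j$. Cut $D$ by a square grid into cells $Z$ so small that the numbers $p_j^Z=(1-\delta)\inf_Z\pi_j$ have sum at least $1-2\delta$.

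Let $\chi_Z$ be a $1$-periodic step function that equals $\tau_j$ on an interval of length $p_j^Z$, for each $j$, and equals $\tau_m$ on the remaining *spare* interval. Assign $X\in Z$ to group $j$ when $Lv(X)$ falls, modulo $1$, in the $j$th interval. Since $dv\neq0$, the fraction assigned to group $j$ converges as $L\to\infty$ to at most $(1-\delta)f_j'$. For large $L$, the spare layers can therefore be shared out to give exactly the fractions $f_j$. The resulting policy satisfies $\tau\le\chi_Z(Lv)$ on $Z$.

Put $\bar\tau_Z=\inf_Z\bar\tau$. The mean of $\chi_Z$ is at most $\bar\tau_Z+2\delta\tau_m$. A causal curve visits $Z$ during a single interval, where $ds\le dv/\bar\tau_Z$. Its weight there is at most $1+2\delta\tau_m/\tau_1$ times the increase of $v$, plus $O(1/L)$. Sum over the cells, let $L\to\infty$, and then let $\delta\to0$. ∎

Thus $\ell^*$ is also the infimum of the times of graded designs with composition $f$.

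***String equation.—*** Fix a string. For $k>0$, let $\eta=\eta^\pm$ be the maximizer in Eq. (4). For $k=0$, define $P_\pm$ and $\eta^\pm$ by Eq. (4) with $g_\pm=\delta_0$ and with the constraint $\eta\ge0$ replaced by $\eta_j(0)\le w_j/2$. In each case the maximizer exists and is unique, because the functional is strictly concave, upper semicontinuous and coercive.

For $k=0$, the least energy with $\eta(0)=x/2$ is attained by $\eta=e^{-|\theta|\Omega}x/2$. Therefore

$$P_++P_-=\max_{x_j\le w_j}\Big\{\sum_jM_jx_j-\tfrac12\,x\cdot M\Omega x\Big\}\qquad(k=0).\tag{7}$$

We treat one sign at a time. Let $\dot g$ be the density of the load away from $0$.

**Lemma 2.** *The derivative $\eta'$ is Lipschitz on each side of $0$, and the following hold.*

*(a) Almost everywhere,*

$$M_j(\dot g+\eta_j''-\eta_j)=(K\eta)_j-\nu_j,\tag{8}$$

*where $\nu_j\ge0$, and $\nu_j=0$ unless $\dot g=-1$ and $\eta_j=0$.*

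*(b) All slopes $b_j$ are nonnegative.*

*(c) The gaps $d_j=J+\eta_j'(0+)-\eta_j'(0-)$ are nonnegative. There is an index $j_*\ge0$ with $d_j=0$ for $j>j_*$. Either $j_*=0$, or $k=0$ and $b_1(0)=\dots=b_{j_*}(0)=\frac12\ge b_{j_*+1}(0)$.*

*(d) For the load $g_-$ with $k>0$, there is a negative $\theta_0\le\ln J$ such that $\eta=0$ on $(-\infty,\theta_0]$ and $\nu_{m-1}=0$ on $(\theta_0,\infty)$.*

*(e) $P_\pm=\mathcal E(\eta^\pm)+\frac12\sum_j\Delta_jd_j$.*

*Proof.* For $k=0$, the first variation gives Eq. (8) with $\nu=0$. It also gives $d_j\ge0$, with equality unless $\eta_j(0)=w_j/2$.

For $k>0$, the first variation shows that

$$\nu_j=M_j(\eta_j-\eta_j''-g)+(K\eta)_j$$

is a nonnegative measure carried by $\{\eta_j=0\}$. Hence $\eta_j''$ is bounded above, and $\eta_j$ has derivative zero at each of its zeros. The atom of $g$ forces a concave corner at $0$, so $\eta_j(0)>0$ and $d_j=0$. Away from $0$, the function $\eta_j''$ is bounded on $\{\eta_j>0\}$. It follows that $\eta_j'$ is Lipschitz on each side of $0$. Almost everywhere on $\{\eta_j=0\}$ we have $\nu_j=(K\eta)_j-M_j\dot g$ and $(K\eta)_j\le0$. This proves (a), and (c) for $k>0$.

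Put $z_0=0$ and $z_j=\tau_j\tau_{j+1}(b_j-b_{j+1})/M_j$. By Eq. (2),

$$\frac{(K\eta)_j}{M_j}=\frac{z_j}{\tau_j}-w_jb_j=\frac{z_j}{\tau_{j+1}}-w_jb_{j+1}.\tag{9}$$

Define measures $\lambda_0=0$ and $\lambda_j=g+\nu_j/M_j-d_j\delta_0$. Then $\eta_j''=\eta_j+(K\eta)_j/M_j-\lambda_j$ on the whole line. Subtracting consecutive equations gives

$$(w_j-w_{j-1})\,b_j''=\frac{z_j-z_{j-1}}{\tau_j}-(\lambda_j-\lambda_{j-1}),\qquad1\le j<m.\tag{10}$$

Let $k>0$, and suppose that $b_j(\theta)$ has a negative minimum over $j$ and $\theta$. At a minimizing $\theta$, choose the largest minimizing $j$. Then $j\ge2$ and $z_j<0\le z_{j-1}$. Nearby, $\eta_{j-1}>\eta_j\ge0$, so $\nu_{j-1}=0$ and $\lambda_j\ge\lambda_{j-1}$. By Eq. (10), $b_j$ is strictly concave near its minimum, a contradiction.

Let $k=0$, and suppose that $z_j(\theta)$ has a negative minimum. At a minimizing $\theta$, choose the smallest minimizing $j$. By Eq. (10), the continuous part of $(b_j-b_{j+1})''$ is negative there. If $\theta=0$, then $\eta_j(0)<w_j/2$, since equality would give $b_j\ge\frac12\ge b_{j+1}$. In that case $\lambda_j=\delta_0$ dominates every other $\lambda_l$, so the atom of $(b_j-b_{j+1})''$ is nonpositive. Again we obtain strict concavity at a minimum. Thus $b_1\ge\dots\ge b_m=0$.

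Since $b_1(0)\le\frac12$, the equality $\eta_j(0)=w_j/2$ holds exactly when $b_1(0)=\dots=b_j(0)=\frac12$. Let $j_*$ be the last such index, or $0$ if there is none. This completes (b) and (c).

For (d), Eq. (8) and (b) give $\eta_{m-1}''\ge1$ wherever $\theta<\ln J$ and $\eta_{m-1}>0$. Since $\eta_{m-1}$ is bounded, it has a largest zero $\theta_0$ in $(-\infty,\ln J]$. By (b), $\eta(\theta_0)=0$. The load is negative to the left of $\theta_0$, so maximality forces $\eta=0$ there.

Finally, testing the equation against $\eta$ gives

$$2\mathcal E(\eta)=\sum_jM_j\int\eta_j\,dg-\sum_jM_j\eta_j(0)\,d_j .$$

Since $M_j\eta_j(0)=\Delta_j/2$ whenever $d_j>0$, this proves (e). ∎

In the cases not covered by (d), set $\theta_0=-\infty$. Near an infinite end of $(\theta_0,\infty)$ we have $\eta''=\Omega^2\eta$. Hence $\eta$ and its derivatives are $O(e^{-(1+\delta)|\theta|})$ there, for some $\delta>0$.

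***Lens construction.—*** The string defines a convex, decreasing cost function $H$ on $[\tau_1,\tau_m]$. It has slope $-1/w_j$ on $[\tau_j,\tau_{j+1}]$, and $H(\tau_m)=0$. Thus

$$\sum_{j=1}^mf_jH(\tau_j)=\sum_jM_jF_j .\tag{11}$$

The gaps $d_j$ are the same for both signs. Put $t_w=\tau_1(\kappa+J)+\sum_j\Delta_jd_j$.

**Lemma 3.** *There is a graded design of time $t_w$, called the lens of the string, with*

$$t_w+\int_DH(\bar\tau)\,da=\tau_1(\kappa+J)+P_++P_- .\tag{12}$$

*Proof.* The function $\eta^+$ produces the half of the lens above the axis, and $\eta^-$ the half below it. We first build each half as a surface in a space with coordinates $(X,u,b)$. Here $X=(Q,R)$ is position, $u$ is elapsed time, and $b$ is the stream function of a flow.

*Step 1: Rays and fronts.* For the sign $\pm$, put

$$\phi=\phi_*\pm\theta,\qquad \mathbf n=(e^\phi,e^{-\phi}),\qquad \mathbf e=-\mathbf n' .$$

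This frame is orthonormal, and $\mathbf e'=-\mathbf n$. For $\theta>0$ let $C(\theta)=B$. For $\theta<0$ let $C(\theta)=W(\max\{\phi,0\})$ if $k>0$, and $C(\theta)=A$ if $k=0$. In every case $C'=\dot g\,\mathbf n$, and $C$ jumps by $J\mathbf n$ at $0$.

For $\theta>\theta_0$, $\theta\ne0$, and $0\le j<m$, define

$$X_j(b)=C+\eta_j'\,\mathbf n+(\eta_j-w_jb)\,\mathbf e .\tag{13}$$

Then $X_0=C$, and at fixed $b$,

$$\partial_\theta X_j=s_j(b)\,\mathbf n,\qquad s_j(b)=\dot g+\eta_j''-\eta_j+w_jb .$$

If $j\ge1$ and $\nu_j=0$, Eqs. (8) and (9) give the refraction law

$$\tau_j\,s_j(b_j)=\tau_{j+1}\,s_j(b_{j+1})=z_j .\tag{14}$$

The *edge* is the curve $\Gamma(\theta)=X_{m-1}(0)$, with its jump $d_{m-1}\mathbf n$ at $\theta=0$ filled by a segment. Its velocity is $z_{m-1}\mathbf n/\tau_m$, and $z_{m-1}\ge0$. It is therefore a causal curve that bulges in the direction $\mathbf e$. It ends at $B$. It starts at $A$ if $\theta_0=-\infty$, and otherwise at the point $C(\theta_0)$ of the front row.

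Let $u_{m-1}(\theta)$ be $t_w$ minus $\tau_m$ times the length of the edge from $\Gamma(\theta)$ to $B$. Define recursively

$$u_{j-1}=u_j-\tau_j(\eta_j'-\eta_{j-1}').$$

For each $\theta$, form a zigzag from the following segments, for $1\le j<m$:

- *Ray $j$* joins $(X_{j-1}(b_j),u_{j-1},b_j)$ to $(X_j(b_j),u_j,b_j)$. It is parallel to $(\mathbf n,\tau_j,0)$.
- *Front $j$* joins $(X_j(b_j),u_j,b_j)$ to $(X_j(b_{j+1}),u_j,b_{j+1})$.

Let $S$ be the surface swept out as $\theta$ varies. We orient it by taking position along the zigzag as the first coordinate and $\theta$ as the second.

*Step 2: The medium.* We claim that, almost everywhere on nondegenerate segments,

$$dX=\frac{\mathbf n}{\bar\tau}\,du-w\,\mathbf e\,db,\qquad du\wedge db\ge0.\tag{15}$$

On ray $j$, the coefficients satisfy $\bar\tau=\tau_j$ and $w\in[w_{j-1},w_j]$. On front $j$, they satisfy $w=w_j$ and $\bar\tau\in[\tau_j,\tau_{j+1}]$. Segments reduced to a point contribute nothing to integrals of 2-forms.

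For a given $\theta$, let $i$ be the largest index with $\nu_i>0$, or $0$ if there is none. Then $i<m-1$ by Lemma 2(d). We have $s_j(b_j)-s_{j-1}(b_j)=\eta_j''-\eta_{j-1}''$. Downward induction using Eq. (14) therefore gives

$$u_j'=\tau_{j+1}\,s_j(b_{j+1})\qquad(i\le j<m).\tag{16}$$

In particular, $u_0'=\tau_1\dot g$ when $i=0$.

On front $j>i$, take $\bar\tau=u_j'/s_j(b)$. Since $s_j$ is affine in $b$, Eq. (14) puts $\bar\tau$ in the required interval. The density of $du\wedge db$ is $z_j(b_j-b_{j+1})\ge0$.

At the two ends of ray $j>i$, we have $X'=u'\mathbf n/\tau_j-w\,b_j'\mathbf e$, with $w=w_{j-1}$ and $w=w_j$ respectively. Linear interpolation gives the first part of Eq. (15). The density of $du\wedge db$ is $\tau_j(w_j-w_{j-1})(b_j')^2\ge0$.

If $i\ge1$, then $\eta_1,\dots,\eta_i$ and their derivatives vanish, by Lemma 2(a,b). All segments before front $i$ are then points. On front $i$ we have $s_i(b)=w_ib-1$ and $0\le b\le b_{i+1}$, so

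$$\bar\tau=\frac{u_i'}{s_i(b)}=\tau_{i+1}\frac{1-w_ib_{i+1}}{1-w_ib}.$$

The inequality $\nu_i=M_i-\tau_{i+1}b_{i+1}\ge0$ says that $\tau_{i+1}(1-w_ib_{i+1})\ge\tau_i$. Hence $\bar\tau\in[\tau_i,\tau_{i+1}]$ and $u_i'<0$. The density of $du\wedge db$ is $-u_i'b_{i+1}\ge0$. This proves the claim.

*Step 3: The boundary.* At $\theta=0$, the point $X_j$ jumps by $d_j\mathbf n$, where $d_0=J$. The time $u_j$ jumps by $\tau_{j+1}d_j+\sum_{l>j}\Delta_ld_l$. Thus fronts with $j>j_*$ do not jump, and the initial point of ray $j_*+1$ only slides in the direction of that ray.

If $j_*\ge1$, add to $S$ the rectangle swept by translating front $j_*$ across its jump. By Lemma 2(c), Eq. (15) holds there with $\bar\tau=\tau_{j_*+1}$ and $w=w_{j_*}$. Its side $b=b_{j_*+1}$ cancels the slide, or is the straight part of the edge if $j_*=m-1$.

The zigzags shrink to points at both ends of $(\theta_0,\infty)$. Hence $\partial S$ consists of the edge, where $b=0$, and a *base*. The base is the curve $(C,u_0,b_1)$, with its jump at $0$ bridged at constant $b=b_1(0)$:

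- If $j_*=0$, the bridge is the straight part of the axis, with $du=\tau_1ds$.
- If $j_*\ge1$, it consists of rays $1,\dots,j_*$ at $0\pm$ and one side of the rectangle. It lies over the diagonal, since there $\eta_j=w_jb$.

In both cases, $(X,u)$ follows the same path on the bridges of the two halves. Moreover, $u_0=t_w$ for $\theta>0$. When $\theta_0=-\infty$, the definition of $t_w$ gives $u_0(-\infty)=0$.

*Step 4: Projection to the plane.* All our maps are Lipschitz on compact parameter sets and converge exponentially at infinite ends. We may therefore use Stokes' theorem and the degree formula [13]: for almost every point, the signed number of preimages under $X$ is the winding number of $X(\partial S)$.

The loop $X(\partial S)$ consists of two causal curves with common endpoints, so its winding number is $0$ or $\pm1$. Orient the plane by $(\mathbf n,-\mathbf e)$. By Eq. (15),

$$X^*da=\frac w{\bar\tau}\,du\wedge db\ \ge0.\tag{17}$$

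Thus $X$ covers almost every point between the two curves exactly once, and almost no other point. In particular, each edge lies on its own side of the axis. For $k>0$, the lower edge stays above the tangent to the front row at $C(\theta_0)$, and hence above the front row. Both halves therefore lie in $D$, and $u$, $\bar\tau$ and $\mathbf n$ are defined almost everywhere on them.

Now let $X$ be an interior point of $D$ beyond an edge. The edge bulges outwards and becomes null at $B$, so $X$ lies on exactly one backward tangent, $X=\Gamma(\theta)-h\,\mathbf n(\theta)$ with $h>0$. Put

$$u(X)=u_{m-1}(\theta)-\tau_mh,\qquad\bar\tau(X)=\tau_m .$$

This function is continuous up to the edge and satisfies $du=\bar\tau\langle\mathbf n,dX\rangle$. By Eq. (15), the same identity holds on $S$.

Let $\omega$ be a smooth 1-form supported in the interior of $D$. Apply Stokes' theorem to $u\,X^*\omega$ on the two surfaces and to $u\omega$ on the two outer regions. The boundary terms cancel along the bridge and the edges. Hence $du=\bar\tau\langle\mathbf n,dX\rangle$ as distributions. Since $\langle\mathbf n,\xi\rangle\ge|\xi|$ for causal $\xi$, Eq. (6) follows.

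In particular, $u$ is monotone. It tends to $0$ and $t_w$ at the two ends of the upper edge, so $0\le u\le t_w$. Let $\pi$ be the mixture of two consecutive groups with mean $\bar\tau$. Then $(u,\pi)$ is a graded design of time $t_w$.

*Step 5: The cost.* On one half, $\int H(\bar\tau)\,da=\sum_jM_j(U_j+V_j)$. Here $U_j$ is the area swept by the segments before front $j$, including the rectangle if $j>j_*$. The term $V_j$ is the area swept by front $j$, weighted by $(\tau_{j+1}-\bar\tau)/\Delta_j$. By Eq. (16),

$$M_jV_j=\int d\theta\int_{b_{j+1}}^{b_j}\big(\tau_{j+1}s_j(b)-u_j'\big)\,db=\frac12\int w_j\tau_{j+1}(b_j-b_{j+1})^2\,d\theta .$$

To compute $U_j$, replace the zigzag by the two-leg path $C\to C+\eta_j'\mathbf n\to X_j(b_j)$. At $\theta=0\pm$, the second legs coincide if $j>j_*$ and vanish if $j\le j_*$. The replacement thus preserves the boundary of the swept region, and hence its signed area. With $\zeta_j=\eta_j-w_jb_j$, the two legs give

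$$U_j=\int\Big[\tfrac12(\eta_j')^2+\zeta_j(\dot g+\eta_j'')-\tfrac12\zeta_j^2\Big]\,d\theta ,$$

where $\eta_j''$ is taken away from $0$. Since $\zeta_j\nu_j=0$, substitution of Eq. (8) yields

$$M_j(U_j+V_j)=\int\Big[\tfrac12M_j\big((\eta_j')^2+\eta_j^2\big)+\eta_j(K\eta)_j+\tfrac12w_j\big(\tau_{j+1}b_{j+1}^2-\tau_jb_j^2\big)\Big]d\theta .$$

The last terms sum over $j$ to $-\frac12\eta\cdot K\eta$. The cost of this half is therefore $\mathcal E(\eta)$. The outer regions cost nothing, and Lemma 2(e) gives Eq. (12). ∎

In the lens, ray $j$ sweeps a zone occupied by group $j$ alone. Front $j$ sweeps a zone that Lemma 1 realizes by thin layers, essentially of groups $j$ and $j+1$. The slowest group fills the outside.

***Optimality.—*** We now compare the lens with an arbitrary design.

**Lemma 4.** *For each string there is $\Lambda>0$, with $\Lambda=1$ if $k=0$, such that every graded design of time $t$ and cumulative composition $F'$ satisfies*

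$$\Lambda\,(t-t_w)\ \ge\ \int_DH(\bar\tau)\,da-|D|\sum_jM_jF_j' .\tag{18}$$

*Here $\bar\tau$ belongs to the lens of the string.*

*Proof.* We may assume that the competing design $(v,\pi)$ is smooth. Let $\tilde\tau=\sum_j\pi_j\tau_j$. The ranges of $\bar\tau$ and $w$ in Eq. (15) mean that $\bar\tau$ minimizes $y+wH(y)$ over $y\in[\tau_1,\tau_m]$. On $S$, Eqs. (15) and (17) therefore give

$$d(v-u)\wedge db=\frac{\partial_{\mathbf n}v-\bar\tau}{\bar\tau}\,du\wedge db\ \ge\ \frac{\tilde\tau-\bar\tau}{\bar\tau}\,du\wedge db\ \ge\ \big[H(\bar\tau)-H(\tilde\tau)\big]\,X^*da .$$

Integrate over both halves. Since $H$ is nonnegative and convex, Eq. (11) shows that the integral on the right is at least the right side of Eq. (18). Since $b=0$ on the edges, Stokes' theorem turns the left side into the sum of the two integrals

$$\int_{\rm base}b\,d(v-u),$$

with each base traversed in the direction of increasing $\theta$.

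For $k=0$, each integral equals $b_1(0)\,[v(B)-v(A)-t_w]$. If $j_*\ge1$, then $b_1(0)=\frac12$. If $j_*=0$, then $b_1(0)\le\frac12$, and the bracket is nonnegative because $t_w=\tau_1$. Either way, the sum is at most $t-t_w$.

For $k>0$, we have $du=\tau_1ds$ along the axis. Thus $d(v-u)$ is nonnegative there, with total at most $t-t_w$. The only other contribution comes from the part of the lower base where $\dot g=-1$. There either $b_1=0$, or $i=0$ and $(v-u_0)'=\tau_1-\partial_{\mathbf n}v\le0$. This contribution is nonpositive, so we may take $\Lambda=\max b_1^++\max b_1^-$. ∎

*Proof of Theorems 1 and 2.* For $k=0$, Eqs. (12) and (18) give

$$\ell^*\ge\tau_1+P_++P_--\tfrac12\sum_jM_jF_j$$

for every string. By Eq. (7), this is the lower bound in Theorem 1.

For $k>0$, every lens has time $t_w=\tau_1(\kappa+J)$. This equals $\ell(\tau_1)$, since the axis has length $\kappa+J$ and, by smoothing, no design has time less than $\ell(\tau_1)$. If the population can be hidden, let $t\downarrow t_w$ in Eq. (18). With Eq. (12), this gives Eq. (5).

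For the reverse implications, note that the infimum of the times of graded designs is a finite convex function of their composition. It has a subgradient at the interior point $f$ of the simplex. By Lemma 1, there are thus numbers $h_1,\dots,h_m$ such that every graded design satisfies

$$t+\int_D\sum_{j=1}^mh_j\pi_j\,da\ \ge\ \ell^*+|D|\sum_{j=1}^mh_jf_j .$$

Let $G(y)$ be the minimum of $\sum h_jp_j$ over probability vectors $p$ with $\sum p_j\tau_j\le y$. This function is convex, nonincreasing, and affine between consecutive $\tau_j$. Also $G(\tau_j)\le h_j$. Replacing $\pi$ pointwise by a minimizer for $y=\bar\tau$ preserves Eq. (6). Hence every graded design satisfies

$$t+\int_DG(\bar\tau)\,da\ \ge\ \ell^*+|D|\sum_{j=1}^mG(\tau_j)f_j .$$

Up to an additive constant, $G$ is a uniform limit of cost functions $H$ of strings. Apply the last inequality to the lenses of these strings. Equations (11) and (12) give

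$$\ell^*\le\tau_1(\kappa+J)+\sup_w\Big\{P_++P_--|D|\sum_jM_jF_j\Big\}.$$

For $k=0$ this completes Theorem 1. For $k>0$ it shows that Eq. (5) implies hiding. ∎

Lemma 4 also shows that each lens has the least time among all designs with its own composition. For $k=0$, the matrix $\Omega$ is unchanged when all $w_j$ are multiplied by the same factor, while a large factor makes the constraint in Eq. (3) inactive. Thin passengers can therefore be hidden exactly when every string satisfies

$$\sum_jM_jF_j\ \ge\ \mathbf 1\cdot M\Omega^{-1}\mathbf 1,\qquad \mathbf 1=(1,\dots,1).$$

***Maximal number of slow passengers.—*** For two groups the string has one bead, and both theorems can be evaluated.

**Corollary.** *Let a fraction $p$ of the passengers have clearing time $T>1$, and the rest clearing time $1$. Put $\epsilon=\sqrt{1-1/T}$. For $k=0$,*

$$\ell^*=\max\Big\{1,\ T-(T-1)\sqrt{(1-p)/\epsilon}\Big\}.\tag{19}$$

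*For $k>0$, put $Y=J^{1+1/\epsilon}$. The slow passengers can be hidden if and only if*

$$k(1-p)\ \ge\ \epsilon J^2+\epsilon^2(\kappa-Y)+\epsilon^2(1-\epsilon)\big(1-e^{-\kappa/\epsilon}\big)+\epsilon^3\ln\Big(1+\frac Y\epsilon\Big).\tag{20}$$

*Proof.* Here $M=(T-1)/w_1$ and $\Omega=1/\epsilon$. The expression in Eq. (3) is

$$\frac{T-1}{w_1}\Big[x-\frac{1-p}2-\frac{x^2}{2\epsilon}\Big].$$

Its supremum is $0$ if $1-p\ge\epsilon$. Otherwise it is attained at $w_1=x=\sqrt{\epsilon(1-p)}$. This gives Eq. (19).

For $k>0$, Eq. (5) reads $k(1-p)\ge\int\eta^+dg_++\int\eta^-dg_-$. The Green function of $-\partial_\theta^2+\epsilon^{-2}$ is $\mathcal G(\theta)=\frac\epsilon2e^{-|\theta|/\epsilon}$. Thus $\eta^+=\mathcal G*g_+$. Since $J=1$ whenever $\kappa>0$,

$$\int\eta^+dg_+=\tfrac12\epsilon J^2+\epsilon^2\kappa+\epsilon^2(1-\epsilon)\big(1-e^{-\kappa/\epsilon}\big).$$

For the lower half, put $\theta_0=\ln J-\epsilon\ln(1+Y/\epsilon)$ and

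$$\eta^-=\mathcal G*\big(J\delta_0-\mathbf 1_{[\theta_0,\ln J]}\big).$$

The choice of $\theta_0$ makes this function vanish for $\theta\le\theta_0$. It equals $\epsilon^2[\cosh((\theta-\theta_0)/\epsilon)-1]$ on $[\theta_0,\ln J]$ and is positive afterwards. It satisfies the first-order conditions with $\nu=M\mathbf 1_{\theta<\theta_0}$, so by concavity it is the maximizer. Integration gives

$$\int\eta^-dg_-=\tfrac12\epsilon J^2-\epsilon^2Y+\epsilon^3\ln(1+Y/\epsilon).$$

Adding the two contributions proves Eq. (20). ∎

For $T=2$ and $k=0$, up to $29.3\%$ slow passengers can be hidden, compared with $26.5\%$ in Ref. [1]. With hiding understood as an arbitrarily small delay, the lens of Ref. [1] therefore does not have minimal area. At $p=40.5\%$, its scaled version increases the boarding time by $10\%$, while the optimal increase is $8.3\%$.

At the realistic congestion $k=4$, Eq. (20) gives a hidden fraction of $42.1\%$ for $T=2$. As $k\to\infty$, the largest hidden fraction tends to $1/T$.

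***Extensions and further applications.—*** Two questions are left open. For $k>0$ and a population that cannot be hidden, Eq. (18) gives a positive lower bound on the delay, but we have not determined its exact value. In addition, the optimum is approached by refining the layers after the limit $N\to\infty$ has been taken. In a finite queue, the best layer thickness will depend on the fluctuations of the blocking chains.
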